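\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cg}{\mathcal{G}}
\newcommand{\cf}{\mathcal{F}}
\newcommand{\ce}{\mathcal{E}}
\newcommand{\cm}{\mathcal{M}}
\newcommand{\cb}{\mathcal{B}}
\newcommand{\reach}{\rightsquigarrow}
\newcommand{\indep}{\mathrel{\perp\mkern-10mu\perp}}
\newcommand{\CI}[3]{[#1 \indep #2 \mid #3]}
\DeclareMathOperator{\pa}{pa}
\DeclareMathOperator{\An}{An}
\DeclareMathOperator{\Newt}{Newt}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem*{theorem*}{Theorem}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
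\newtheorem{question}[theorem]{Question}

\title{The exchange fan of a max-linear Bayesian network}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Boege, Ferry, Hollering and Nowell showed that the $C^\ast$-separation models, or maxoids, of a DAG are organized by a complete polyhedral fan in the space of edge weights. We prove a fan theorem for the conditional independence (CI) structure of the max-linear distribution itself, valid for all weights. Our fan refines theirs, and for subdivided DAGs its cones of all dimensions correspond bijectively to the CI structures. There are $n^{(1+o(1))n^2}$ max-linear CI structures on $n$ nodes, and this many can have positive measure inside one cone of the maxoid fan, whereas there are only $2^{O(n^2)}$ maxoids. For general DAGs, the weights with a prescribed CI structure can have the homotopy type of any finite simplicial complex, and CI implication for a given DAG is coNP-complete.
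\end{abstract}

\section{Introduction}

Constraint-based causal discovery reconstructs a directed acyclic graph (DAG) from the conditional independence (CI) statements of a distribution. It therefore needs to know which CI structures a graph can produce, and for which parameters. We study this question for the \emph{max-linear Bayesian networks} (MLBNs) of Gissibl and Kl\"uppelberg~\cite{GK}, which describe the propagation of extreme events. In logarithmic coordinates, the MLBN on a DAG $\cg=(V,E)$ with weights $C=(c_{ij})\in\R^E$ is the solution of
\begin{equation}\label{eq:mlbn}
  X_j=\max\Bigl\{Z_j,\ \max_{i\in\pa(j)}(c_{ij}+X_i)\Bigr\},\qquad j\in V.
\end{equation}
Throughout, the innovations $Z_j$ are independent and have everywhere positive densities on $\R$. The \emph{CI structure} $\cm(\cg,C)$ is the set of statements $\CI{I}{J}{K}$, for disjoint $I,J,K\subseteq V$, such that $X_I$ and $X_J$ are independent given $X_K$. We will see that it does not depend on the densities.

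Am\'endola, Kl\"uppelberg, Lauritzen and Tran~\cite{AKLT} found a sufficient condition for independence, called $C^\ast$-separation, which involves only the paths of maximal weight. They also gave a necessary and sufficient condition, which adds a tropical eigenvalue test to each connecting path. The $C^\ast$-separations form the \emph{maxoid} $\cm_\ast(\cg,C)\subseteq\cm(\cg,C)$. The main theorem of Boege, Ferry, Hollering and Nowell~\cite{BFHN} has three parts. The generic weights with a given maxoid form an open convex cone. The closures of these cones are the maximal cones of a complete fan $\cf_\cg$, the \emph{maxoid fan}. Finally, the cones of $\cf_\cg$ map onto the maxoids in an inclusion-reversing way.

To read this as a statement about distributions, one needs $\cm(\cg,C)=\cm_\ast(\cg,C)$ for almost all $C$. This equality is asserted in \cite[Theorem~2.2]{BFHN} and in~\cite{AHN}, but it fails on a half-space of weights for a DAG with five nodes (Example~\ref{ex:pentagon}). So the maxoid fan does not classify the CI structures of MLBNs, even up to null sets. Our first result is a fan theorem for $\cm(\cg,C)$ which has no exceptional set. The \emph{exchange fan} $\ce_\cg$ is the normal fan of a lattice polytope built from pairs of directed paths (Definition~\ref{def:exchange}). A DAG is \emph{subdivided} if every edge has an endpoint with exactly one parent and exactly one child.

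\begin{theorem*}
For every DAG $\cg$, the exchange fan $\ce_\cg$ is a complete fan in $\R^E$ which refines $\cf_\cg$ and has the following properties.
\begin{enumerate}[label=(\arabic*)]
\item The CI structure $\cm(\cg,C)$ is constant on the relative interior of each cone. The resulting map from cones to CI structures of MLBNs on $\cg$ is surjective and reverses inclusions.
\item Maximal cones with the same CI structure lie in the same maximal cone of $\cf_\cg$.
\item If $\cg$ is subdivided, then the map in (1) is a bijection.
\item For arbitrary $\cg$, two weight matrices lie in the relative interior of the same cone if and only if they have the same CI structure after a node is inserted into every edge.
\end{enumerate}
\end{theorem*}

By (2), the CI structure of a generic network determines its maxoid. By (4), no coarser fan is compatible with subdividing edges. Our second result measures how much information is lost in passing to the maxoid.

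\begin{theorem*}
The number of CI structures of MLBNs on $n$ nodes is $n^{(1+o(1))n^2}$. There is a DAG on $n$ nodes such that $n^{(1-o(1))n^2}$ CI structures have positive measure inside a single maximal cone of its maxoid fan. The number of maxoids on $n$ nodes is $2^{O(n^2)}$.
\end{theorem*}

The bound for maxoids is an adaptation of an argument of Graham, Yao and Yao~\cite{GYY} and Cizma and Linial~\cite{CL} for shortest paths, and is included for comparison.

The \emph{realization space} of a CI structure on $\cg$ is the set of all weights which produce it. For subdivided DAGs it is convex by~(3). This part of the theorem of~\cite{BFHN} does not carry over to general DAGs. Instead there is a universality theorem in the spirit of Mn\"ev~\cite{Mnev}.

\begin{theorem*}
Every non-empty finite simplicial complex is homotopy equivalent to the realization space of a CI structure on some DAG. This space can be chosen to have non-empty interior and to lie in one maximal cone of the maxoid fan. Deciding whether a CI implication holds for all MLBNs on a given DAG is coNP-complete.
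\end{theorem*}

Section~\ref{sec:minors} expresses conditional independence through tropical $2\times2$ minors. Section~\ref{sec:polytope} constructs the exchange fan and proves the first two theorems. Section~\ref{sec:realization} proves the third.

\section{Conditional Independence and Tropical Minors}\label{sec:minors}

Fix $(\cg,C)$. Paths are directed and may have length zero, so every node is its own ancestor and descendant. The weight $\omega_C(\pi)$ of a path is the sum of its edge weights. Let $d(u,v)$ be the largest weight of a path from $u$ to $v$, or $-\infty$ if there is none. Thus $d$ is the Kleene star of $C$, and by \cite[Theorem~2.2]{GK},
\begin{equation}\label{eq:solution}
  X_v=\max_{p\in V}\bigl(Z_p+d(p,v)\bigr).
\end{equation}
A path from $u$ to $v$ of weight $d(u,v)$ is \emph{critical}, and $C$ is \emph{generic} if critical paths are determined by their endpoints. We always have $d(u,k)+d(k,v)\le d(u,v)$. If $u$ is an ancestor of $v$, the \emph{interval}
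\[
  [u,v]=\{k\in V: d(u,k)+d(k,v)=d(u,v)\}
\]
consists of the nodes on critical paths from $u$ to $v$.

\begin{definition}\label{def:bridge}
Let $K\subseteq V$. Write $u\reach v$ if $u\notin K$ is an ancestor of $v$ and $[u,v]\cap K\subseteq\{v\}$. Let $i,j\notin K$ be distinct. A \emph{fork} for $(i,j,K)$ is a node $p$ with $p\reach i$ and $p\reach j$. A \emph{bridge} is a triple $(p,\ell,q)$ with $\ell\in K$ and
\[
  p\reach i,\qquad p\reach\ell,\qquad q\reach\ell,\qquad q\reach j.
\]
The bridge is \emph{active} if
\begin{align}
  d(p,i)+d(q,\ell)&>d(p,\ell)+d(q,i),\label{eq:act1}\\
  d(q,j)+d(p,\ell)&>d(q,\ell)+d(p,j).\label{eq:act2}
\end{align}
\end{definition}

With $h=d(p,\cdot)-d(q,\cdot)$, activity means $h(i)>h(\ell)>h(j)$, where $h(i)=\infty$ and $h(j)=-\infty$ are allowed. In particular, an active bridge has $p\ne q$.

The nodes $p,q$ may coincide with $i,j$, and a bridge with $p=q$, $p=j$ or $q=i$ contains a fork. Hence forks and bridges account for the five types of connecting paths in \cite[Definition~2.1]{BFHN}. That is, $\CI{I}{J}{K}\in\cm_\ast(\cg,C)$ if and only if no $(i,j,K)$ with $i\in I$ and $j\in J$ has a fork or a bridge.

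We need the conditional law of $Z$ given $X_K=x$. For $p\in V$ put
\[
  u_p=\min_{k\in K}\bigl(x_k-d(p,k)\bigr)\in\R\cup\{\infty\}.
\]
Let $N_p\subseteq K$ be the set of minimizers, with $N_p=\emptyset$ if $u_p=\infty$. Partition $K$ into \emph{classes} by the equivalence relation generated by lying in a common $N_p$. For a class $B$ let $S_B=\{p:N_p=B\}$. Write $\varphi_p$ and $\Phi_p$ for the density and the distribution function of $Z_p$. In logarithmic coordinates, a theorem of Wang and Stoev reads as follows.

\begin{theorem}[{\cite[Theorems~1 and~2]{WS}}]\label{thm:WS}
For almost every $x$ with respect to the law of $X_K$, all sets $S_B$ are non-empty and the law of $Z$ given $X_K=x$ has the following description. Independently for each class $B$, select one $p\in S_B$ with probability proportional to $\varphi_p(u_p)/\Phi_p(u_p)$ and set $Z_p=u_p$. Then draw every other $Z_q$ independently from its law conditioned on $Z_q<u_q$.
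\end{theorem}

The next criterion is an explicit counterpart of \cite[Theorem~6.18]{AKLT}, and its proof follows the idea of that paper of isolating the innovations which matter in a given context. The eigenvalue test used there involves a matrix indexed by $K$. For our purposes it is essential that the inequalities \eqref{eq:act1} and \eqref{eq:act2} involve only four nodes each.

\begin{theorem}\label{thm:criterion}
For every $C\in\R^E$, we have $\CI{I}{J}{K}\in\cm(\cg,C)$ if and only if no $(i,j,K)$ with $i\in I$ and $j\in J$ has a fork or an active bridge.
\end{theorem}

\begin{proof}
Let $x$ be as in Theorem~\ref{thm:WS}. For $i\notin K$ define
\[
  a_i=\max_{k\in K}\bigl(x_k+d(k,i)\bigr),\qquad
  A_i=\{p\text{ ancestor of }i: u_p+d(p,i)>a_i\}.
\]
Given $X_K=x$ we have $X_i\ge a_i$ and $Z_p\le u_p$. So $X_i$ is a function of $(Z_p)_{p\in A_i}$. If $k\in[p,i]\cap K$, then $u_p+d(p,i)\le x_k+d(k,i)\le a_i$. Thus $p\in A_i$ implies $p\reach i$, and every element of $A_i\cap A_j$ is a fork.

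\emph{Independence.} Suppose that there are no forks and no active bridges. Then $\bigcup_{i\in I}A_i$ and $\bigcup_{j\in J}A_j$ are disjoint. The vectors $Z_{S_B}$ and the remaining single innovations are conditionally independent. It therefore suffices to show that no $S_B$ contains both some $p\in A_i$ and some $q\in A_j$.

Suppose that $S_B$ does, and let $\ell$ be the first node of $B$ in a topological order. For $k\in[p,\ell]\cap K$ we have
\[
  x_\ell=u_p+d(p,k)+d(k,\ell)\le x_k+d(k,\ell)\le x_\ell.
\]
Hence $k\in N_p=B$, which forces $k=\ell$. So $p\reach\ell$, and likewise $q\reach\ell$. Since $q\notin A_i$, we have $u_p+d(p,i)>a_i\ge u_q+d(q,i)$. Substituting $u_p=x_\ell-d(p,\ell)$ and $u_q=x_\ell-d(q,\ell)$ gives \eqref{eq:act1}. By symmetry \eqref{eq:act2} holds too, so $(p,\ell,q)$ is an active bridge, a contradiction.

\emph{A fork gives dependence.} Let $p$ be a fork for $(i,j,K)$. Put $z_p=0$ and $z_k=d(p,k)+\varepsilon$ for the descendants $k\in K$ of $p$. Take $\varepsilon>0$ small and all other coordinates of $z$ very negative. For $Z$ in a neighborhood of $z$, the node $p$ is the unique maximizer in \eqref{eq:solution} for $v=i,j$, and it is not a maximizer for any $v\in K$. This event has positive probability, and on it $X_i-X_j=d(p,i)-d(p,j)$.

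Suppose that $X_i$ and $X_j$ are independent given $X_K$. By Fubini's theorem, $X_i$ is then an atom of its conditional law almost surely on this event. By Theorem~\ref{thm:WS}, every such atom has the form $X_k-d(r,k)+d(r,i)$ with $k\in K$. On our event, this forces $Z_p-Z_{r'}$ into a fixed finite set for some $r'\ne p$. That has probability zero, a contradiction.

\emph{An active bridge gives dependence.} Let $(p,\ell,q)$ be an active bridge for $(i,j,K)$. We may assume that there is no fork. For a large constant $M$, define real numbers
\[
  y_v=\max\bigl\{d(p,v)-d(p,\ell),\ d(q,v)-d(q,\ell),\ \max_{w\in V}d(w,v)-M\bigr\}.
\]
Then $y_\ell=0$, and activity gives $y_i=d(p,i)-d(p,\ell)$ and $y_j=d(q,j)-d(q,\ell)$. We have $y_k+d(k,v)\le y_v$ for all $k,v$. This inequality is strict when $k\in K$, $v\in\{i,j,\ell\}$ and $k\ne v$. For $v=i$, the first term of $y_k$ is handled by $k\notin[p,i]$, the second by \eqref{eq:act1}, and the third by the choice of $M$. The case $v=j$ is symmetric, and for $v=\ell$ we use $k\notin[p,\ell]\cup[q,\ell]$.

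Let $\nu\colon V\to\{1,\dots,n\}$ be a topological numbering. Put $x_\ell=0$ and $x_k=y_k+\varepsilon\nu(k)$ for $k\in K\setminus\{\ell\}$. For small $\varepsilon>0$ this point satisfies
\begin{align*}
  x_k+d(k,k')&<x_{k'} &&\text{for distinct }k,k'\in K,\\
  x_\ell-d(r,\ell)&<x_k-d(r,k) &&\text{for }r\in\{p,q\},\ k\in K\setminus\{\ell\},\\
  x_k+d(k,v)&<x_\ell+y_v &&\text{for }v\in\{i,j\},\ k\in K.
\end{align*}
So these inequalities define a non-empty open subset of $\R^K$. Remove from it the finitely many hyperplanes on which some $N_r$ can have two elements, and call the result $O$. If $Z_K\in O$ and the other innovations are sufficiently negative, then $X_K=Z_K$ by the first line. Hence $X_K\in O$ with positive probability. For $x\in O$ all classes are singletons, and the three lines give, in turn, $k\in S_{\{k\}}$ for all $k\in K$, then $p,q\in S_{\{\ell\}}$, and then $p\in A_i$ and $q\in A_j$.

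Fix such an $x$ and choose $s,t$ with $a_i<s<u_p+d(p,i)$ and $a_j<t<u_q+d(q,j)$. Let
\[
  T=\{r\in A_i:u_r+d(r,i)>s\},\qquad T'=\{r\in A_j:u_r+d(r,j)>t\}.
\]
These sets are disjoint and avoid $K$. Let $\alpha_k$ and $\beta_k$ be the probabilities that the node selected from $S_{\{k\}}$ lies in $T$ and in $T'$, respectively. We have $X_i\le s$ exactly when no node of $T$ is selected and $Z_r\le s-d(r,i)$ for all $r\in T$. Thus there are constants $\gamma,\gamma'>0$ such that, given $X_K=x$,
\begin{gather*}
  \Pr(X_i\le s)=\gamma\prod_{k\in K}(1-\alpha_k),\qquad
  \Pr(X_j\le t)=\gamma'\prod_{k\in K}(1-\beta_k),\\
  \Pr(X_i\le s,\ X_j\le t)=\gamma\gamma'\prod_{k\in K}(1-\alpha_k-\beta_k).
\end{gather*}
Since $k\in S_{\{k\}}$, we have $0<1-\alpha_k-\beta_k\le(1-\alpha_k)(1-\beta_k)$. The second inequality is strict for $k=\ell$, because $p\in T$ and $q\in T'$. So $X_i$ and $X_j$ are dependent given $X_K=x$, for almost every $x\in O$.
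\end{proof}

\begin{example}\label{ex:pentagon}
Let $\cg$ be the pentagon with edges
\[
  1\to3,\qquad 3\to5,\qquad 1\to4,\qquad 2\to4,\qquad 2\to5.
\]
No two paths have the same endpoints, so all weights give the same maxoid. The triple $(1,5,\{3,4\})$ has no fork and the single bridge $(1,4,2)$. Hence $\CI{1}{5}{3,4}$ is not in the maxoid. By Theorem~\ref{thm:criterion}, it holds in the distribution exactly when
\begin{equation}\label{eq:pentagon}
  c_{13}+c_{35}+c_{24}\ge c_{14}+c_{25}.
\end{equation}
The mechanism is easy to see. Conditioning on $X_4$ couples $X_1$ to $X_2$ only in contexts where $X_4=c_{14}+X_1$ is possible, which requires $X_3\ge X_4-c_{14}+c_{13}$. In those contexts \eqref{eq:pentagon} gives $c_{35}+X_3\ge c_{25}+X_2$, so $X_2$ has no effect on $X_5$.
\end{example}

\begin{remark}
Some assumption beyond the absence of atoms is needed in Theorem~\ref{thm:criterion}. Take $1\to3\leftarrow2$ with zero weights and mutually singular innovation laws. Then $X_3$ reveals which innovation is largest, and $\CI{1}{2}{3}$ holds.
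\end{remark}

\section{The Exchange Polytope}\label{sec:polytope}

Let $f_{uv}=\sum_\pi\prod_{e\in\pi}x_e$ be the generating polynomial of the paths from $u$ to $v$, so that $f_{uu}=1$. The maxoid fan is the normal fan of the Minkowski sum of the Newton polytopes of the non-zero $f_{uv}$ \cite[Theorem~3.1]{BFHN}. Activity of a bridge compares the two ways of joining two initial nodes to two terminal nodes, which suggests the following construction.

\begin{definition}\label{def:exchange}
The \emph{exchange polytope} of $\cg$ is
\[
  Q_\cg=\sum_{p,q,a,b\in V}\Newt(f_{pa}f_{qb}+f_{pb}f_{qa})\subseteq\R^E,
\]
where zero polynomials are omitted. Its outer normal fan is the \emph{exchange fan} $\ce_\cg$.
\end{definition}

This fan is complete. The summands with $p=q$ and $a=b$ are $2\Newt(f_{pa})$, so it refines $\cf_\cg$. For the pentagon it consists of the half-space \eqref{eq:pentagon}, the opposite half-space and their common boundary.

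Call a pair of paths, $\pi$ from $p$ to $a$ and $\rho$ from $q$ to $b$, \emph{critical} if
\[
  \omega_C(\pi)+\omega_C(\rho)=\max\{d(p,a)+d(q,b),\ d(p,b)+d(q,a)\}.
\]
The face of a summand of $Q_\cg$ which maximizes $C$ is the convex hull of the exponent vectors of its critical pairs. Since a Minkowski sum has the common refinement of the summands' normal fans as its normal fan \cite[Proposition~7.12]{Ziegler}, the cone of $\ce_\cg$ containing $C$ in its relative interior is
\begin{equation}\label{eq:cone}
  \sigma(C)=\{C'\in\R^E:\text{every pair critical for $C$ is critical for $C'$}\}.
\end{equation}
Below, primes denote quantities computed from $C'$.

\begin{theorem}\label{thm:fan}
If $C'\in\sigma(C)$, then $\cm(\cg,C)\subseteq\cm(\cg,C')$. Consequently $\sigma(C)\mapsto\cm(\cg,C)$ is a well-defined, inclusion-reversing map from $\ce_\cg$ onto the set of CI structures of MLBNs on $\cg$. The CI structures of positive Lebesgue measure are the images of the maximal cones.
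\end{theorem}

\begin{proof}
Suppose that $d(p,a)+d(q,b)\ge d(p,b)+d(q,a)$. If the left side is finite, it is the weight of a critical pair, so the same inequality holds for $d'$ by \eqref{eq:cone}. Otherwise both sides are $-\infty$, for $d'$ as well. Hence every strict inequality between two such sums for $d'$ also holds for $d$. This applies to \eqref{eq:act1} and \eqref{eq:act2}. It also applies to the condition $k\notin[u,v]$, which reads $d(u,v)+d(k,k)>d(u,k)+d(k,v)$. So every fork or active bridge for $C'$ is one for $C$, and Theorem~\ref{thm:criterion} gives the inclusion. The rest follows because the relative interiors of the cones partition $\R^E$.
\end{proof}

We now recover the cone from the CI structure, starting with single paths.

\begin{lemma}\label{lem:ancestral}
Let $A\subseteq V$ be closed under taking ancestors, let $i\in A$, and let $j\notin A$ be a descendant of $i$. Then $\CI{i}{j}{A\setminus\{i\}}$ holds if and only if $[i,j]\cap A\ne\{i\}$.
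\end{lemma}

\begin{proof}
A fork, or an end of a bridge, is an ancestor of a node of $A$ and lies outside $A\setminus\{i\}$. So it equals $i$. Thus there is no active bridge, and $i$ is a fork exactly when $[i,j]\cap A=\{i\}$.
\end{proof}

\begin{proposition}\label{prop:maxoid}
Generic weights on $\cg$ with the same CI structure have the same critical paths. Hence they have the same maxoid and lie in the same maximal cone of $\cf_\cg$.
\end{proposition}

\begin{proof}
Number the nodes topologically and let $j\ne i$ be a descendant of $i$. Apply Lemma~\ref{lem:ancestral} with $A=\{1,\dots,k\}$ for $i<k<j$. The least $k$ for which the statement holds is the second node of the critical path from $i$ to $j$. If there is no such $k$, this path is an edge. Repeating the argument from the second node determines the whole path.
\end{proof}

Call a node \emph{thin} if it has exactly one parent and exactly one child. So $\cg$ is subdivided if every edge has a thin endpoint.

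\begin{theorem}\label{thm:bijection}
Let $\cg$ be subdivided and let $C,C'\in\R^E$ be arbitrary. Then $\cm(\cg,C)=\cm(\cg,C')$ if and only if $\sigma(C)=\sigma(C')$. Thus the realization spaces on $\cg$ are exactly the relative interiors of the cones of $\ce_\cg$.
\end{theorem}

\begin{proof}
One direction is Theorem~\ref{thm:fan}. For the other, assume $\cm(\cg,C)=\cm(\cg,C')$.

\emph{Step 1: the critical paths agree.} Each edge $i\to k$ is the only path from $i$ to $k$, since otherwise neither endpoint is thin. So the only descendants of $i$ in the set $\An(k)$ of ancestors of $k$ are $i$ and $k$. For a descendant $j\ne k$ of $k$, Lemma~\ref{lem:ancestral} with $A=\An(k)$ shows that the CI structure determines whether $k\in[i,j]$. A path $v_0\to\dots\to v_m$ is critical exactly when $v_{s+1}\in[v_s,v_m]$ for all $s<m$. Hence $C$ and $C'$ have the same critical paths and the same intervals.

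By \eqref{eq:cone}, it remains to show that
\[
  \Delta=d(p,b)+d(q,a)-d(p,a)-d(q,b)
\]
and $\Delta'$ have the same sign in $\{-,0,+\}$ whenever the four terms are finite. Suppose not, and choose a counterexample minimizing $\nu(a)+\nu(b)-\nu(p)-\nu(q)$ for a topological numbering $\nu$. Exchanging $C$ with $C'$ and $a$ with $b$ if necessary, we may assume $\Delta\le0<\Delta'$.

\emph{Step 2: the four intervals meet only in their common endpoints.} If $v\in[p,b]\cap[q,b]$, then replacing $b$ by $v$ changes neither $\Delta$ nor $\Delta'$. So $v=b$ by minimality. In the same way,
\[
  [p,a]\cap[q,a]=\{a\},\qquad [p,a]\cap[p,b]=\{p\},\qquad [q,a]\cap[q,b]=\{q\}.
\]
If $v\in[p,b]\cap[q,a]$, then
\[
  d'(p,b)+d'(q,a)=d'(p,v)+d'(v,a)+d'(q,v)+d'(v,b)\le d'(p,a)+d'(q,b),
\]
contrary to $\Delta'>0$. If $v\in[p,a]\cap[q,b]$, the same computation for $d$ gives $\Delta\ge0$, with equality only if $v\in[p,b]\cap[q,a]$. This is impossible too.

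In particular $p,q,a,b$ are distinct, $p$ and $q$ have at least two children each, and $a$ and $b$ have at least two parents each. None of them is thin. It follows that $p\to a$ is not an edge, and that a thin node of one of the four intervals has both its neighbors in that interval.

\emph{Step 3: a CI statement detects $\Delta>0$.} Put
\[
  U=\bigl([p,b]\cup[q,b]\cup[q,a]\bigr)\setminus\{b\},\qquad K=V\setminus U,
\]
and consider $(p,a,K)$. Every edge inside $U$ has a thin endpoint and so lies within one of these three intervals. Inside $U$ the intervals overlap only in $q$, and no such edge ends at $q$. Hence every path inside $U$ stays in one interval. It follows that $r\reach p$ forces $r=p$, and that $r\reach a$ forces $r\in[q,a]$. So there is no fork, and every bridge has the form $(p,\ell,r)$ with $r\in[q,a]$.

For such a bridge, let $v$ and $w$ be the penultimate nodes of critical paths from $p$ and from $r$ to $\ell$. Then $v\in[p,b]\setminus\{b\}$ and $w\in([q,b]\cup[q,a])\setminus\{b\}$. Thus $v\ne w$, so $\ell$ is not thin, and therefore $v$ and $w$ are thin. This gives $\ell\in[p,b]\cap K=\{b\}$. As $b\notin[q,a]$, it also gives $w\in[q,b]\setminus[q,a]$, and hence $r\in[q,b]\cap[q,a]=\{q\}$.

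So the only bridge is $(p,b,q)$, which is indeed a bridge by the choice of $U$. Inequality \eqref{eq:act1} holds because $p\notin[q,b]$, and \eqref{eq:act2} says $\Delta>0$. Therefore $\CI{p}{a}{K}$ holds for $C$ and fails for $C'$, a contradiction.
\end{proof}

For any weighted DAG, let $(\widehat\cg,\widehat C)$ be obtained by replacing each edge with a path of two edges, each carrying half of its weight.

\begin{corollary}\label{cor:subdivision}
For every DAG $\cg$ and all $C,C'\in\R^E$, we have $\sigma(C)=\sigma(C')$ if and only if $\cm(\widehat\cg,\widehat C)=\cm(\widehat\cg,\widehat{C'})$.
\end{corollary}

\begin{proof}
Knowing a cone is the same as knowing the critical paths and the signs of the differences $\Delta$. By Theorem~\ref{thm:bijection}, it suffices to show that these data for $C$ and for $\widehat C$ determine each other. The data for $C$ are the restriction of those for $\widehat C$ to the old nodes.

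Conversely, a non-trivial path which starts or ends at a new node has a forced first or last edge. Removing these edges does not affect whether it is critical. If $\{p,q\}\cap\{a,b\}=\emptyset$, replacing new nodes among $p,q$ by their children and new nodes among $a,b$ by their parents leaves $\Delta$ unchanged. If the two sets meet, say $p=a$, then $\Delta\le0$ with equality exactly when $p\in[q,b]$. This is decided by the critical paths.
\end{proof}

This completes the proof of the first theorem of the introduction. We turn to enumeration.

\begin{theorem}\label{thm:count}
Let $n\ge2$ and $N=\binom n2$.
\begin{enumerate}[label=(\arabic*)]
\item On the node set $\{1,\dots,n\}$ there are at most $(24\mathrm{e}n^2)^N$ CI structures of MLBNs and at most $96^N$ maxoids.
\item There is a DAG $\cg$ on $n$ nodes and a maximal cone of $\cf_\cg$ in which $n^{(1-o(1))n^2}$ CI structures have positive measure.
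\end{enumerate}
\end{theorem}

\begin{proof}
(1) Fix one of the at most $3^N$ ancestor relations. The finite off-diagonal values of $d$ form a point in a space of dimension at most $N$. By Theorem~\ref{thm:criterion}, the CI structure depends only on the signs of at most $H=n^4$ linear forms at this point. The standard bound for the number of faces of a hyperplane arrangement shows that there are at most
\[
  \sum_{s\le N}2^s\binom Hs\le(2\mathrm{e}H/N)^N\le(8\mathrm{e}n^2)^N
\]
sign vectors.

For maxoids we use the signature argument of~\cite{GYY,CL}. The maxoid depends only on which of the non-negative forms $d(u,v)-d(u,k)-d(k,v)$ vanish. Among the vanishing forms choose a basis of their span, and add up its members. If $d$ and $d'$ give the same sum, then by non-negativity each basis form for $d$ vanishes at $d'$, and conversely. So the sum determines the maxoid. It is an integer vector of $\ell_1$-norm at most $3N$, and there are at most $2^N\binom{4N}{N}\le32^N$ of those.

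(2) Let $n$ be large, and put $L=\lceil\log n\rceil$, $t=\lfloor n/L^2\rfloor$ and $s=\lfloor n/L\rfloor-3t$. For $1\le a\le L$ take disjoint sets $Y_a$, $P_a$, $J_a$ of sizes $s$, $t$, $t$, and one further node $k_p$ for each $p\in P_a$. Add isolated nodes to reach a total of $n$. Let $\alpha_v=1$ for one distinguished node $v$ of each layer $Y_a$, and $\alpha_v=0$ for its other nodes. The edges and weights are:
\[
\begin{array}{lll}
  q\to\ell & \text{of weight }\alpha_\ell-2+\xi_{q\ell} & (q\in Y_a,\ \ell\in Y_b,\ a<b),\\
  p\to\ell & \text{of weight }\alpha_\ell & (p\in P_b,\ \ell\in Y_b),\\
  q\to j & \text{of weight }0 & (q\in Y_a,\ j\in J_a),\\
  p\to k_p & \text{of weight }0 & (p\in P_b),\\
  k_p\to j & \text{of weight }2-\theta_{pj} & (p\in P_b,\ j\in J_a,\ a<b).
\end{array}
\]

For $\xi=\theta=0$ these weights are generic. Indeed, a path containing some $k_p$ is the only path with its endpoints. For any other path, the endpoints determine the first and last layers visited, and skipping a layer in between gains at least $1$. A node of the first or last layer which is not an endpoint of a critical path must be the distinguished one. So critical paths are unique, and every edge is critical. The critical paths stay the same when all $\xi_{q\ell},\theta_{pj}$ lie in $(0,\varepsilon)$, for a small $\varepsilon>0$.

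Let $a<b$, and take $q\in Y_a$, $\ell\in Y_b$, $p\in P_b$ and $j\in J_a$. Consider $(p,j,K)$ with $K=(\An(j)\cup\{\ell\})\setminus\{p,q,j\}$. The node $p$ has no parents, and its only path to $j$ passes through $k_p\in K$. So there is no fork. In a bridge $(p,\ell',r)$ we have $r\in\{q,j\}$, and $r=q$ because $j$ has no children. The descendants of $p$ in $K$ are $k_p$ and $\ell$, and only $\ell$ descends from $q$. Hence $(p,\ell,q)$ is the only bridge. It satisfies \eqref{eq:act1} because $d(q,p)=-\infty$. Evaluating \eqref{eq:act2} gives
\begin{equation}\label{eq:threshold}
  \CI{p}{j}{K}\in\cm(\cg,C)\iff \xi_{q\ell}\ge\theta_{pj}.
\end{equation}

Fix distinct values $\theta_{pj}\in(0,\varepsilon)$. For each $a<b$, the corresponding $t^2$ values cut $(0,\varepsilon)$ into $t^2+1$ open intervals, and each $\xi_{q\ell}$ can be placed in any of them. The resulting truth values in \eqref{eq:threshold} persist on an open set of weights inside our cone of $\cf_\cg$. Each such open set contains a CI structure of positive measure, and different placements give different structures. Their number is at least $(t^2+1)^{s^2\binom L2}$. Since $L\to\infty$, $sL=(1-o(1))n$ and $t=n^{1-o(1)}$, this is $n^{(1-o(1))n^2}$.
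\end{proof}

\section{Realization Spaces and the Implication Problem}\label{sec:realization}

When $\cg$ is not subdivided, the CI structure may record the conjunction of \eqref{eq:act1} and \eqref{eq:act2} without recording either inequality. We use this to encode disjunctions.

Fix a finite set $A$ and a non-empty list of \emph{clauses}
\begin{equation}\label{eq:clause}
  (t_a<t_b)\ \lor\ (t_{a'}<t_{b'}),\qquad a\ne b,\quad a'\ne b',
\end{equation}
in the variables $t\in\R^A$. The two inequalities may coincide. Let $S\subseteq\R^A$ be the open set of common solutions. We construct a DAG with a realization space homotopy equivalent to $S$.

First we build a bipartite graph $\cb$, whose two kinds of nodes we call \emph{roots} and \emph{sinks}. It consists of disjoint \emph{pieces}, each a complete bipartite graph with two roots, joined by edges called \emph{rungs}.
\begin{itemize}
\item The \emph{base piece} has roots $o,o'$ and sink set $A$.
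\item Each clause has its own \emph{clause piece}, with roots $p,q$ and sinks $i,\ell,j$.
\item Each of the two inequalities of a clause has its own \emph{tube}. A tube has five $4$-cycles $(v_{s,0},\dots,v_{s,3})$, for $0\le s\le4$, in which $v_{s,m}$ is a root exactly when $s+m$ is even. The cycles with $s=1,2,3$ are new pieces. For the first inequality, the cycles with $s=0$ and $s=4$ are $(o,a,o',b)$ and $(p,i,q,\ell)$. For the second they are $(o,a',o',b')$ and $(p,\ell,q,j)$. The rungs are the edges $v_{s,m}v_{s+1,m}$.
\end{itemize}
The \emph{squares} of a tube are the sixteen oriented cycles $(v_{s,m},v_{s+1,m},v_{s+1,m+1},v_{s,m+1})$, where $0\le s\le3$ and $m$ is read modulo $4$. We \emph{mark} all rungs, as well as the edges $qi$ and $pj$ of each clause piece.

To obtain $\cg$, direct all edges from roots to sinks and insert a \emph{midpoint} into every marked edge. In each clause piece, call the midpoints of $qi$ and $pj$ respectively $k$ and $k'$, and add the edges $p\to k$ and $q\to k'$.

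\begin{lemma}\label{lem:common}
If two distinct roots have at least two common descendants in $\cg$, then one of the following holds.
\begin{enumerate}[label=(\alph*)]
\item They are the roots of a square, and their common descendants are its two sinks.
\item They are the roots of a piece, and their common descendants are its sinks, together with $k$ and $k'$ in the case of a clause piece.
\end{enumerate}
\end{lemma}

\begin{proof}
Apart from $k$ and $k'$, common descendants are common neighbors in $\cb$. Call two pieces adjacent if a rung joins them. The rungs between two pieces form a matching, and the adjacency graph of the pieces has no cycle of length less than $8$. So two roots of one piece have no common neighbor outside it, and roots of distinct non-adjacent pieces have at most one common neighbor. For roots of adjacent pieces, a common neighbor lies in one of the two pieces and is joined by a rung to the root in the other. There are at most two such nodes, and if there are two, they complete a square.
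\end{proof}

For an edge $e$ of $\cb$, let $w(e)$ be its weight in $\cg$, or the sum of the weights of its halves if it is marked. For a square $F$, let $\delta_F$ be the sum of the terms $\pm w(e)$ along $F$, with sign $+$ when $e$ is traversed from root to sink. To each marked edge $e$ of $F$ we attach the inequality which says that the perfect matching of $F$ containing $e$ is strictly lighter than the other one. This is $\delta_F>0$ if $e$ has sign $-$, and $\delta_F<0$ otherwise.

Put $H_F=(0,\infty)$ if some marked edge of $F$ has sign $-$, and $H_F=[0,\infty)$ otherwise. Every square has a marked edge. Hence $\delta_F\in H_F$ holds exactly when all inequalities attached to $F$ have the truth values that they have at $\delta_F=1$. Let $R\subseteq\R^E$ be defined by the following conditions.
\begin{enumerate}[label=(R\arabic*)]
\item In each clause piece, $c_{pi}>c_{pk}+c_{ki}$ and $c_{qj}>c_{qk'}+c_{k'j}$.
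\item In each clause piece, no $v\in\{k,k',\ell\}$ satisfies $h(i)>h(v)>h(j)$, where $h=d(p,\cdot)-d(q,\cdot)$.
\item For each square, $\delta_F\in H_F$.
\end{enumerate}
The only pairs joined by two paths are $(p,i)$ and $(q,j)$. So (R1) defines the interior of a maximal cone of $\cf_\cg$. On this cone $d(r,u)=w(ru)$ for every edge $ru$ of $\cb$, and $[r,u]$ consists of $r$, $u$ and, if $ru$ is marked, its midpoint.

\begin{lemma}\label{lem:tests}
There is a list of CI statements with prescribed truth values, computable from the clauses in polynomial time, which is satisfied exactly by the weights in $R$.
\end{lemma}

\begin{proof}
We apply Theorem~\ref{thm:criterion}, noting that a sink is never an end of a bridge. The statement $\CI{p}{i}{V\setminus\{p,i\}}$ fails exactly when $p$ is a fork, that is, when $k\notin[p,i]$. Together with the same statement for $q$ and $j$, this expresses (R1). Assume (R1) from now on.

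The triple $(i,j,V\setminus\{i,j,p,q\})$ has no fork, and its bridges are $(p,v,q)$ for $v\in\{k,k',\ell\}$. The corresponding statements therefore express (R2).

Consider a square with roots $r,r'$ and sinks $u,v$, in which $ru$ is marked. Let $U$ consist of $r$, $r'$, $u$ and the midpoints of the marked edges among $rv$, $r'v$, $r'u$. For the triple $(r,u,V\setminus U)$, the relation $x\reach r$ forces $x=r$, and $r\reach u$ fails. The only $x$ with $x\reach u$ which has a descendant outside $U$ is $r'$. So there is no fork, and by Lemma~\ref{lem:common} the only bridge is $(r,v,r')$. It is active exactly when $w(r'u)+w(rv)>w(r'v)+w(ru)$. This is the inequality attached to $ru$, so these statements express (R3).
\end{proof}

\begin{lemma}\label{lem:constant}
All weights in $R$ have the same CI structure.
\end{lemma}

\begin{proof}
By (R1), forks and bridges are the same throughout $R$. Let $(x,y,K)$ have no fork, and let $(r,z,r')$ be a bridge. It suffices to show that either the activity of this bridge is constant on $R$, or $\CI{x}{y}{K}$ fails on all of $R$. The nodes $r,r'$ are distinct, and they are not sinks.

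Suppose that $r$ is a midpoint. Then $z$ is its child, $x=r$ and $d(r,y)=-\infty$. So \eqref{eq:act2} holds, and \eqref{eq:act1} says $r\notin[r',z]$, which depends only on the critical paths. The case where $r'$ is a midpoint is symmetric.

Now let $r$ and $r'$ be roots. Inequality \eqref{eq:act1} holds automatically unless $x$ is a common descendant of $r$ and $r'$. If it is one, then $r'\reach x$ fails, since $r'$ is not a fork. Hence $r'x$ is a marked edge of $\cb$ with its midpoint in $K$. The same applies to \eqref{eq:act2}, $y$ and the edge $ry$. We may assume that $x$ or $y$ is a common descendant. Since $z$ is another one, Lemma~\ref{lem:common} applies.

In case (a), each of \eqref{eq:act1} and \eqref{eq:act2} is automatic or is attached to a marked edge of the square. Its truth value is then fixed by (R3).

In case (b), the piece contains a marked edge, so it is a clause piece. After exchanging the roles of $x$ and $y$ if necessary, $(r,r')=(p,q)$. Then $x$ is a common descendant only if $x=i$ and $k\in K$, and $y$ is one only if $y=j$ and $k'\in K$. If both are, the bridge is inactive by (R2). If only $x$ is, then $(p,k,q)$ is a bridge with $h(y)=-\infty$, and $h(i)>h(k)$ by (R1). This bridge is active on all of $R$. If only $y$ is, the same holds for $(p,k',q)$.
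\end{proof}

\begin{proposition}\label{prop:homotopy}
The set $R$ is homotopy equivalent to $S$. If $S\ne\emptyset$, then $R$ is a realization space on $\cg$ and has non-empty interior.
\end{proposition}

\begin{proof}
By Lemmas~\ref{lem:tests} and~\ref{lem:constant}, $R$ is a realization space if it is non-empty. Define linear forms $t_a=w(oa)-w(o'a)$ for $a\in A$. In each clause piece put $\eta(v)=w(pv)-w(qv)$ for $v\in\{i,\ell,j\}$, and $\eta(v)=c_{pv}-c_{qv}$ for $v\in\{k,k'\}$. Condition (R1) says that $\eta(k)<\eta(i)$ and $\eta(k')>\eta(j)$, and it implies $h=\eta$ on these five nodes. So (R1) and (R2) together are equivalent to
\begin{gather}
  \eta(k)<\eta(i),\quad \eta(k)\le\eta(j),\quad \eta(k')>\eta(j),\quad \eta(k')\ge\eta(i),\label{eq:bounds}\\
  \eta(i)\le\eta(\ell)\quad\text{or}\quad\eta(\ell)\le\eta(j).\label{eq:or}
\end{gather}
The weights $c_{pk}$ and $c_{qk'}$ occur only in \eqref{eq:bounds}. Each is confined to a half-line $(-\infty,\beta)$ or $(-\infty,\beta]$, where $\beta$ is a continuous function of the remaining weights. Moving it linearly to $\beta-1$ shows that forgetting these coordinates is a homotopy equivalence onto the set defined by \eqref{eq:or} and (R3).

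When $\delta_F$ is summed over a tube, the rungs and the three inner cycles cancel. For the two tubes $T,T'$ of the clause \eqref{eq:clause}, this gives
\begin{equation}\label{eq:telescope}
  \eta(i)-\eta(\ell)=t_a-t_b+\sum_{F\in T}\delta_F,\qquad
  \eta(\ell)-\eta(j)=t_{a'}-t_{b'}+\sum_{F\in T'}\delta_F.
\end{equation}
The forms $t_a$ and $\delta_F$ are linearly independent. Indeed, in a linear relation, the rungs and the inner cycles force all squares of a tube to have the same coefficient. The edges $pi$ and $qj$ lie in only one square each, in $T$ and $T'$ respectively, so these coefficients vanish. The forms $t_a$ involve disjoint sets of edges.

Thus the set defined by \eqref{eq:or} and (R3) is the product of a vector space with the following set $R'$. It consists of the pairs $(t,\delta)$ such that $\delta_F\in H_F$ for all $F$ and, for each clause, at least one right side in \eqref{eq:telescope} is non-positive.

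Every tube has a square whose rungs have sign $-$, so the sums in \eqref{eq:telescope} are positive on $R'$. Hence $(t,\delta)\in R'$ implies $t\in S$. Conversely, on $S$ define the positive continuous function
\[
  \varepsilon(t)=\tfrac1{16}\min_{\text{clauses}}\max\{t_b-t_a,\ t_{b'}-t_{a'}\}.
\]
If $t\in S$ and all $\delta_F\in H_F$ are at most $\varepsilon(t)$, then $(t,\delta)\in R'$. Decreasing a $\delta_F$ within $H_F$ also preserves membership in $R'$. Move each $\delta_F$ linearly to $\min\{\delta_F,\varepsilon(t)\}$, and then to $\varepsilon(t)$. This is a deformation retraction of $R'$ onto a copy of $S$.

Finally, take $t\in S$, all $\delta_F=\varepsilon(t)/2$, and very negative $c_{pk}$ and $c_{qk'}$. Then (R3), \eqref{eq:bounds} and one alternative of \eqref{eq:or} hold strictly, so this is an interior point of $R$.
\end{proof}

\begin{example}
Convexity fails already on seven nodes. Take a single clause piece with its nodes $k,k'$, and omit the base piece and the tubes. The proofs of Lemmas~\ref{lem:tests} and~\ref{lem:constant} show that \eqref{eq:bounds} and \eqref{eq:or} define a realization space. It contains points with $(\eta(i),\eta(\ell),\eta(j))$ equal to $(1,2,-1)$ and to $(1,-2,-1)$, but no point with $(1,0,-1)$.
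\end{example}

\begin{theorem}\label{thm:universality}
For every non-empty finite simplicial complex $\Sigma$ there is a DAG $\cg$ with a realization space homotopy equivalent to $\Sigma$. This space has non-empty interior and lies in the interior of one maximal cone of $\cf_\cg$.
\end{theorem}

\begin{proof}
After barycentric subdivision, $\Sigma$ is the clique complex of a graph on $\{1,\dots,m\}$. Take $A=\{0,\dots,m\}$ and write $y_v=t_v-t_{v-1}$. Impose $t_0<t_m$, and impose $(y_u<0)\lor(y_v<0)$ for each non-edge $uv$. Then $S\cong\R\times S'$, where
\[
  S'=\Bigl\{y\in\R^m:\ \sum_v y_v>0\ \text{ and }\ \{v:y_v\ge0\}\in\Sigma\Bigr\}.
\]
The open sets $O_v=\{y\in S':y_v>0\}$ cover $S'$. For non-empty $\tau\subseteq\{1,\dots,m\}$, the intersection $O_\tau=\bigcap_{v\in\tau}O_v$ is empty if $\tau\notin\Sigma$.

If $\tau\in\Sigma$, then $O_\tau$ contains the non-empty convex set of vectors which are positive on $\tau$, negative elsewhere, and have positive sum. Let $e_v=m$ for $v\in\tau$ and $e_v=-1$ otherwise. The homotopy $y\mapsto y+s(1+\|y\|_\infty)e$, for $0\le s\le1$, stays in $O_\tau$ and ends in that convex set. So $O_\tau$ is contractible. By the nerve theorem \cite[Corollary~4G.3]{Hatcher}, $S'$ is homotopy equivalent to the nerve of the cover, which is $\Sigma$. Now apply Proposition~\ref{prop:homotopy} and (R1).
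\end{proof}

The same construction settles the complexity of the local implication problem of \cite[Definition~4.1]{BFHN}, posed for distributions in place of maxoids. Its input is a DAG and two lists of CI statements, the premises and the conclusions. It asks whether every MLBN on the DAG which satisfies all premises satisfies at least one conclusion.

\begin{theorem}\label{thm:conp}
The local CI implication problem for MLBNs is coNP-complete.
\end{theorem}

\begin{proof}
Suppose that $C$ is a counterexample, and fix a critical path $\pi_{uv}$ for each pair with $d(u,v)$ finite. For any weights $C'$, these paths are all critical exactly when
\[
  \omega_{C'}(\pi_{uv})\ge\omega_{C'}(\pi_{uk})+c'_{kv}
\]
for every edge $k\to v$ and every ancestor $u$ of $k$. Add the conditions that all finite differences $\Delta$, computed along these paths, have the same signs for $C'$ as for $C$. This is a feasible system of polynomially many linear equations and inequalities with bounded integer coefficients. So it has a rational solution of polynomial size. By Theorem~\ref{thm:criterion}, that solution is again a counterexample, and this can be verified in polynomial time. Hence the problem is in coNP.

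For hardness we use the \textsc{Betweenness} problem, which is NP-complete~\cite{Opatrny}. Given triples $(a,b,c)$ of distinct elements of $A$, it asks for a linear order in which each $b$ lies between the corresponding $a$ and $c$. Encode each triple by the two clauses
\[
  (t_a<t_b)\lor(t_c<t_b),\qquad (t_b<t_a)\lor(t_b<t_c).
\]
Since $S$ is open, such an order exists exactly when $S\ne\emptyset$. By Proposition~\ref{prop:homotopy}, this is equivalent to $R\ne\emptyset$. From the list in Lemma~\ref{lem:tests}, take the statements required to hold as premises and those required to fail as conclusions. The counterexamples to this implication are exactly the points of $R$.
\end{proof}

The disjunction \eqref{eq:or} relies on the edges $p\to i$ and $q\to j$, which run parallel to longer paths. Subdivided DAGs have no such edges. This leaves a natural case open between Theorems~\ref{thm:bijection} and~\ref{thm:universality}.

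\begin{question}
Are all realization spaces convex when $\cg$ is transitively reduced?
\end{question}

\end{document}
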